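# ON DENSITY ESTIMATION FOR A MONOTONE FUNCTION OF A GAUSSIAN PROCESS WITH UNKNOWN SPECTRUM

Claude

*Autonomous unpublished manuscript*

When data are an unknown increasing function of a strongly dependent stationary Gaussian process, kernel density estimators converge slowly at every bandwidth. We ask whether this is a property of the model or only of the estimator. It is shown that, if the spectral measure is not purely singular, the ranks determine the Gaussian sample up to an affine map, with root mean square error $O_p(n^{-1/2+\varepsilon})$. The covariances are unknown and need not decay, and the process need not be ergodic. Suppose also that the marginal mean and variance are known, and that the inverse transformation has $r+1$ bounded derivatives, the first bounded away from zero. Then a reweighted kernel estimator has integrated squared error $O_p(n^{-2r/(2r+1)})$, the rate for independent data, whenever the absolutely continuous part of the spectrum carries more than a fraction $r/(2r+1)$ of the variance. Over spectra in which a component with uniformly bounded density carries a fraction $\theta$ of the variance, the minimax exponent is $2\min\{\theta,r/(2r+1)\}$.

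*Key words and phrases.* Density estimation, Gaussian process, kernel methods, long-range dependence, minimax rate, ranks, spectral measure, Stein's identity.

## 1. Introduction

Much is known about kernel estimation of the density $f$ of $X_i=a(Y_i)$, where $\{Y_i\}$ is a stationary Gaussian process with covariances $\gamma(i)$. Hall, Lahiri and Truong (1995) showed that, when $\gamma(i)$ decays like $i^{-\alpha}$, the least mean integrated squared error with a second-order kernel is of size $n^{-\min(\alpha,4/5)}$. The slow term is inherited from the empirical distribution, whose behaviour was described by Dehling and Taqqu (1989). Csörgő and Mielniczuk (1995) obtained limit distributions, Mielniczuk (1997) studied the expansion of mean integrated squared error further, and Claeskens and Hall (2002) treated stochastic measures of accuracy.

These results concern one estimator, and the model of Hall, Lahiri and Truong contains information which that estimator ignores. Their function $a$ is monotone, and satisfies $Ea(Y_i)=0$ and $Ea(Y_i)^2=1$. How well can $f$ be estimated under these assumptions, by any method, if nothing is known about the decay of $\gamma$? The two moment conditions look like a mere normalization. The Hermite expansion of the empirical distribution has about $1/\alpha$ slowly converging terms, and if the spectral measure has atoms then the empirical distribution need not even be consistent.

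Our main conclusions are as follows. Whenever the spectral measure is not purely singular, the values $Y_i$ can be recovered from the ranks at nearly the root-$n$ rate, apart from two numbers, a location and a scale. The two moment conditions supply those numbers. If $a^{-1}$ has three bounded derivatives, the first bounded away from zero, a reweighted kernel estimator then attains the rate $n^{-4/5}$ for *every* process that has a spectral density. That density may have any number of poles and zeros, and $\gamma$ may tend to zero arbitrarily slowly. There is still a boundary, but it is not a value of $\alpha$. In the minimax sense, the rate $n^{-4/5}$ is attainable if a component with bounded spectral density carries more than $\frac25$ of the variance, and unattainable if the guaranteed fraction is less than $\frac25$. With $r+1$ derivatives these numbers become $2r/(2r+1)$ and $r/(2r+1)$.

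Section 2 treats recovery of the Gaussian sample, for an arbitrary increasing $a$. Section 3 treats density estimation, and Section 4 gives lower bounds. The main technical argument is in Section 5. All our rates are in probability. The bounds on derivatives in Section 3 restrict the tails of $f$ more than the conditions of Hall, Lahiri and Truong do. Our tuning sequences are chosen for convenience of proof, and we make no claim about moderate sample sizes.

Time series structure has been used to improve marginal estimators under weak dependence, by Schick and Wefelmeyer (2007) for linear processes and by Chen, Wu and Yi (2009) for Markov chains with a parametric copula. Efromovich (1999) showed how the effect of long-memory errors may be avoided in random-design regression. Kernel estimators were reweighted to satisfy moment constraints by Chen (1997) and Hall and Presnell (1999). The usual way to invert $a$ is by normal scores; see Schreiber and Schmitz (2000). Our filter resembles the residual from the translation-invariant thresholding of Coifman and Donoho (1995). We know of no earlier result that gives independent-data rates in the present model without a condition on the decay of dependence.

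Throughout, $Y_i$ has zero mean and unit variance, and $\phi$ and $\Phi$ are the standard normal density and distribution function. Let $s$ be the density, with respect to $d\omega/2\pi$, of the absolutely continuous part of the spectral measure. Given $0<\theta\le1\le A$, conditions $(C_1)$ are that $a$ is strictly increasing and

$$\frac1{2\pi}\int_{-\pi}^{\pi}\min\{s(\omega),A\}\,d\omega\ge\theta. \tag{1.1}$$

By monotone convergence, (1.1) holds for some $A$ whenever $\theta$ is less than the absolutely continuous mass.

Constants $C$ do not depend on $n$, $\gamma$ or $a$. An event is *likely* if its probability tends to 1 uniformly over the model in force. We write $\xi\prec\zeta$ if, for each $\varepsilon>0$, it is likely that $|\xi|\le n^\varepsilon\zeta$ simultaneously for all values of any free index. We add "surely" if this holds for every outcome once $n$ is large.

## 2. Recovery of the Gaussian sample from its ranks

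We start from the case of independent data, where $Y_i$ is well estimated by its normal score. The function $Q=\Phi^{-1}$ solves $Q'(p)=1/\int_p^1Q$, which is Stein's identity $E\{YI(Y>y)\}=\phi(y)$ on the quantile scale. A strongly dependent sample does not obey this identity accurately. We shall show that it does obey a modified identity. There $\phi$ is replaced by the density that the sample actually follows, and the factor $Y$ is passed through a filter that flattens the peaks of the spectrum. Our estimator solves the modified equation.

Put $\Lambda=\exp\{(\log n)^{3/4}\}$, $L=\lfloor n/\Lambda^3\rfloor$ and $N=n/(\log n)^3$. Let $w_1,\dots,w_n$ sum to 1 and be proportional to $\exp\{-\mathrm{dist}(i,\mathcal I)/N\}$, where $\mathcal I=[n/\log n,\,n-n/\log n]$. For large $n$ we have $w_i\le2/n$ and $|\log w_i|\le2(\log n)^2$. Also $w_i\ge1/n$ on $\mathcal I$, and $w_i\le\exp\{-\frac12(\log n)^2\}$ within $2L$ of either end of the sample. For vectors write $\langle u,v\rangle=\sum w_iu_iv_i$, $\|v\|^2=\langle v,v\rangle$ and $\bar v=\sum w_iv_i$. The Euclidean product and norm are $u\cdot v$ and $|v|$.

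Let $\chi$ be an infinitely differentiable function supported on $[0,2]$, with $0\le\chi\le1$ and $\chi(x)+\chi(x+1)=1$ on $[0,1]$. With $\mathrm{cas}=\cos+\sin$, define

$$e_{tk}(i)=L^{-1/2}\chi\{(i-t)/L\}\,\mathrm{cas}\{2\pi k(i-t)/L\},\qquad 0\le t\le n-2L,\quad 0\le k<L .$$

Since the discrete Hartley transform is orthogonal,

$$\sum_{k=0}^{L-1}(e_{tk}\cdot y)^2=\sum_{l=1}^L\big[\chi(l/L)y_{t+l}+\{1-\chi(l/L)\}y_{t+L+l}\big]^2\le\sum_{l=1}^{2L}y_{t+l}^2. \tag{2.1}$$

Our filter is

$$V(y)=L^{-1}\sum_{t=0}^{n-2L}\sum_{k=1}^{L-1}\tanh(e_{tk}\cdot y)\,e_{tk}. \tag{2.2}$$

For $k\ge1$ the entries of $e_{tk}$ sum to zero, so $V(y)$ is unchanged when a constant is added to $y$.

Under (1.1) there are almost surely no ties. Put $F_w(x)=\sum w_iI(X_i\le x)$. The intervals $I_i=(F_w(X_i-),F_w(X_i)]$ partition $(0,1]$ and depend only on the ranks. Identify a vector $v$ with the function $v(p)$ that equals $v_i$ on $I_i$, so that $X(p)$ and $Y(p)$ are empirical quantile functions. With $p_*=\min(p,1-p)$, define $q_v$ and $Q_v$ by

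$$q_v(p)=\int_p^1\{v(u)-\bar v\}\,du,\qquad Q_v'(p)=\frac1{\max\{q_v(p),\,p_*/\Lambda\}},\qquad\int_0^1Q_v=0. \tag{2.3}$$

Since $q_v(p)=O(p_*)$, the function $Q_v$ increases from $-\infty$ to $\infty$. It satisfies

$$|Q_v(p)|\le\Lambda(1+|\log p_*|). \tag{2.4}$$

Let $(Tv)_i$ be the average of $Q_v$ over $I_i$. The map $T$ is continuous and has bounded range, so by Brouwer's theorem the equation

$$\hat Y=TV(\hat Y) \tag{2.5}$$

has a solution. Section 5 shows that the solution is unique for large $n$. It depends on the data only through the ranks, and does not involve $\gamma$, $\theta$ or $A$. Put $\hat Q=Q_{V(\hat Y)}$.

**THEOREM 2.1.** *Under conditions $(C_1)$ there exist a number $c=c(n,\gamma)\in[1,C]$ and a random variable $d$ such that*

$$n^{-1}\sum_{i=1}^n(\hat Y_i-cY_i-d)^2\prec n^{-1}, \tag{2.6}$$

$$\hat Y_i-cY_i-d\prec n^{-1/2}\exp\{Y_i^2/(4\theta)\},\qquad1\le i\le n. \tag{2.7}$$

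The exponent $\frac12$ in (2.7) cannot be increased. For independent data, the ratio of the two gaps between the sample quartiles of $Y$ is affine invariant, is independent of the ranks, and has fluctuations of exact order $n^{-1/2}$. Some condition such as (1.1) is needed, since the ordering of a sequence with period 3 reveals nothing new after three steps.

For comparison with normal scores, take $Y_i=2^{-1/2}\{(-1)^iZ_0+Z_i\}$, with independent standard normal $Z_i$. The empirical distribution converges to a mixture of two different normal laws, so normal scores are inconsistent even up to an affine map. Theorem 2.1 applies with $\theta=\frac12$.

We shall need a more detailed form of the theorem. By (1.1) we may write $Y=R+W$, where $R$ and $W$ are independent centred stationary Gaussian processes, and $W$ has variance $\theta$ and spectral density at most $A$. Let $\phi_\theta$ be the $N(0,\theta)$ density, and define

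$$H=\sum w_i\delta_{Y_i},\qquad g(y)=\sum w_i\phi_\theta(y-R_i),\qquad G(y)=n^{-2}+\sup_{|z|\ge|y|}g(z).$$

Thus $g$ is the density of $E(H\mid R)$. We also write $H(y)$ for $H(-\infty,y]$. By Jensen's inequality,

$$g(y)\ge(2\pi)^{-1/2}\exp\{-(|y|+\|R\|)^2/(2\theta)\},\qquad\text{where }E\|R\|^2\le1. \tag{2.8}$$

Since $|\phi_\theta'|\le C(\log n)^{1/2}(\phi_\theta+n^{-2})$,

$$\log(g+n^{-2})\text{ and }\log G\text{ are }C(\log n)^{1/2}\text{-Lipschitz in }y\text{ and in }R, \tag{2.9}$$

where $R$ is given the maximum norm.

The correlation matrix of $W$ has norm at most $\kappa=A/\theta$. For such a Gaussian vector, Theorem 1 of Chen, Dafnis and Paouris (2015) states that $E\prod u_i(W_i)\le\prod\{Eu_i(W_i)^\kappa\}^{1/\kappa}$ for all nonnegative measurable $u_i$. Apply this to exponentials. Given $R$, sums of bounded terms $u_i(Y_i)$ then obey Bernstein's inequality with the exponent divided by $\kappa$, and

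$$\operatorname{var}\Big\{\sum u_i(Y_i)\Bigm|R\Big\}\le\kappa\sum\operatorname{var}\{u_i(Y_i)\mid R\}. \tag{2.10}$$

**THEOREM 2.2.** *Assume $(C_1)$. It is likely that, for all intervals $J$ and all $y$,*

$$\Big|H(J)-\int_Jg\Big|\le C\Big(\frac{\log n}n\int_Jg\Big)^{1/2}+C\frac{\log n}n, \tag{2.11}$$

$$G(y)\le\exp\{3(\log n)^{2/3}\}\{g(y)+n^{-2}\}. \tag{2.12}$$

*Furthermore,*

$$n^{-1}\sum G(Y_i)^{-1}\prec1. \tag{2.13}$$

*There exist $c\in[1,C]$ and $d\prec1$ such that $Q_1=(\hat Q-d)/c$ has the following properties. For each $0<\eta<\frac12$, with $\mathcal Y=\{y:G(y)\ge n^{-1+\eta}\}$ and $\mathcal P=\{p:Y(p)\in\mathcal Y\}$,*

$$\int_{\mathcal P}\big[g\{Y(p)\}Q_1'(p)-1\big]^2dp\prec n^{-1}, \tag{2.14}$$

$$Q_1(p)-Y(p)\prec[nG\{Y(p)\}]^{-1/2},\qquad p\in\mathcal P. \tag{2.15}$$

The proof is given in Section 5.

PROOF OF THEOREM 2.1. If $Y_i\in\mathcal Y$, average (2.15) over $I_i$. If not, (2.4) gives $\hat Y_i-cY_i-d\prec1\le n^{\eta/2}\{nG(Y_i)\}^{-1/2}$. Since $\eta$ is arbitrary,
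$$\hat Y_i-cY_i-d\prec\{nG(Y_i)\}^{-1/2}\qquad\text{for all }i.$$
Now (2.6) follows from (2.13). Result (2.7) follows from (2.8), because it is likely that $\max|Y_i|\le2(\log n)^{1/2}$. □

## 3. Properties of a reweighted kernel estimator

### 3.1. Summary and main results

Fix an integer $r\ge1$ and a constant $B>1$. Conditions $(C_2)$ consist of $(C_1)$ and the following. The function $b=a^{-1}$ is defined on the whole line and satisfies
$$B^{-1}\le b'\le B,\qquad |b^{(j)}|\le B\quad(2\le j\le r+1),$$
and $EX_i=0$, $EX_i^2=1$. The marginal distribution function and density are $F=\Phi(b)$ and $f=\phi(b)b'$.

Define

$$\tilde F(x)=\Phi\big([\hat Q\{F_w(x)\}-\mu]/\tau\big), \tag{3.1}$$

where $\mu$ and $\tau>0$ are chosen so that $\tilde F$ has mean 0 and variance 1. At most one distribution arises in this way, as we shall see. If there is none, take $\tilde F=F_w$. Note that $\tilde F$ is supported on the data, and so is simply a reweighting of the sample.

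Let $K$ be a bounded kernel supported on $[-1,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $0<j<r$. Put $K_h=h^{-1}K(\cdot/h)$. Given $\beta>0$, set

$$h_j=n^{-\beta/r}\exp\{(j^2-j^{3/2})/(2r)\},\qquad j=0,1,\dots,\infty. \tag{3.2}$$

Let $j(x)$ be the integer part of $|\Phi^{-1}\{\tilde F(x)\}|$, and define

$$\tilde f(x)=\int K_{h_{j(x)}}(x-z)\,d\tilde F(z) \tag{3.3}$$

if $h_{j(x)}\le1$. Otherwise put $\tilde f(x)=0$.

**THEOREM 3.1.** *Under conditions $(C_2)$,*

$$\sup|\tilde F-F|\prec n^{-\min(\theta,1/2)}. \tag{3.4}$$

*If $\beta\le r/(2r+1)$ and $\beta<\theta$ then, uniformly under $(C_2)$,*

$$\int(\tilde f-f)^2=O_p(n^{-2\beta}). \tag{3.5}$$

To see what this implies, take $r=2$ and $\beta=\frac25$. The estimator then uses no information about the dependence. Its bandwidth is of size $n^{-1/5}$ in the body of the distribution, as for independent data, and widens in the tails. Its integrated squared error is $O_p(n^{-4/5})$ whenever the absolutely continuous mass exceeds $\frac25$. This covers all the fractional ARIMA processes simulated by Hall, Lahiri and Truong, including the case $\alpha=0.2$, where the ordinary kernel estimator has rate $n^{-1/5}$.

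### 3.2. Technical details

We now prove Theorem 3.1. Fix $0<\beta'<\min(\theta,\frac12)$, taking $\beta'>\beta$ for the proof of (3.5). Put $y_n=(2\beta'\log n)^{1/2}$ and $\rho(y)=n^{-1/2}e^{y^2/(4\theta)}$. For some $\eta>0$ and all $|y|\le y_n+2$,

$$\{ng(y)\}^{-1/2}\prec\rho(y)\le n^{-\eta},\qquad\rho(y)\phi(y)\prec n^{-\beta'}. \tag{3.6}$$

The first bound follows from (2.8). The last need only be checked at $0$ and $y_n+2$, since $\rho\phi$ is monotone in $|y|$. In particular it is likely that $[-y_n-2,y_n+2]\subset\mathcal Y$.

*Location and scale.* After a change of parameters, (3.1) is the distribution of $\hat a(\mu+\tau Z)$, where $Z$ is standard normal and $\hat a(z)=X\{Q_1^{-1}(z)\}$ is nondecreasing.

Suppose two such variables $S_1$ and $S_2$ have the same first two moments. If they have the same $\tau$, they are ordered and hence equal. Otherwise let $x_0$ be their common value at the point where the two lines $\mu+\tau z$ cross. The product $(S_1-S_2)(S_1+S_2-2x_0)$ has constant sign and zero mean, and vanishes only where $S_1=S_2$. This proves uniqueness.

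By (2.11) and (3.6), it is likely that there are observations in each of the intervals $\pm[y_n+\frac32,y_n+2]$. Hence (2.15) and monotonicity give $\hat a(z)-a(z)\prec\rho(z)$ for $|z|\le y_n$. For all $z$ we have $|\hat a(z)|\le\max|X_i|\prec1$ and $|a(z)|\le B(1+|z|)$.

Let $\Psi_a(\mu,\tau)$ be the vector of the first two moments of $a(\mu+\tau Z)$. If $|\mu|+|\tau-1|\le n^{-\beta'/2}$, the density of $\mu+\tau Z$ is at most $2\phi$ on $[-\log n,\log n]$. For such $(\mu,\tau)$, (3.6) therefore gives

$$\Psi_{\hat a}(\mu,\tau)-\Psi_a(\mu,\tau)\prec n^{-\beta'}.$$

The first and second derivatives of $\Psi_a$ are uniformly bounded near $(0,1)$. With $Z'$ an independent copy of $Z$, its Jacobian matrix $J_0$ at that point has determinant

$$E\big[a'(Z)a'(Z')(Z-Z')\{a(Z)-a(Z')\}\big]\ge2B^{-3}.$$

For small $\varepsilon$ it is thus likely that the continuous map $x\mapsto x-J_0^{-1}\{\Psi_{\hat a}(x)-\Psi_a(0,1)\}$ sends the ball of radius $n^{-\beta'+\varepsilon}$ about $(0,1)$ into itself. By Brouwer's theorem the moment equations have a solution with $|\mu|+|\tau-1|\prec n^{-\beta'}$.

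Consequently $\tilde F=\Phi\{\tilde Q(F_w)\}$, where $\tilde Q=(Q_1-\mu)/\tau$ satisfies

$$\tilde Q(p)-Y(p)\prec\rho\{Y(p)\}+n^{-\beta'}\qquad\text{when }|Y(p)|\le y_n+1. \tag{3.7}$$

For $|y|\le y_n$, (2.11) gives $y-Y\{H(y)\}\prec\rho(y)^2$. Therefore

$$\Phi^{-1}\{\tilde F(x)\}-b(x)\prec\rho\{b(x)\}+n^{-\beta'}\qquad\text{when }|b(x)|\le y_n. \tag{3.8}$$

By (3.6), $\tilde F-F\prec n^{-\beta'}$ on this range, and by monotonicity the same holds outside it. This proves (3.4).

*The weights.* Let $F^\circ$ be the measure that puts mass $w_i\phi(Y_i)/g(Y_i)$ at $X_i$. With $\phi$, $g$ and $\rho$ evaluated at $Y(p)$, define $\epsilon(p)$ by

$$\frac d{dp}\Phi\{\tilde Q(p)\}=\frac\phi g\{1+\epsilon(p)\}.$$

By (3.7), $\epsilon\prec|gQ_1'-1|+\rho+n^{-\beta'}$ when $|Y(p)|\le y_n$. Also $\int_{|y|\le y_n}dH/g$ has mean $2y_n$. Hence (2.14) and (3.6) yield

$$\int_{|Y(p)|\le y_n}\epsilon^2\,\frac{\phi^2}g\,dp\prec n^{-2\beta'}. \tag{3.9}$$

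*Integrated squared error.* Let $j_n$ be the largest $j$ with $h_j\le1$. Then $j_n^2\sim2\beta\log n$, and $j_n^2\ge2\beta\log n$ for large $n$. By (3.8) and monotonicity, it is likely that
$$\{x:j(x)=j\}\subset D_j=\{x:j-1\le|b(x)|\le j+2\}\qquad(j\le j_n),$$
and that $|b(x)|\ge j_n$ wherever $j(x)>j_n$. The latter set contributes at most $Ce^{-j_n^2}\le Cn^{-2\beta}$ to (3.5).

For $j\le j_n$ we have $n^{2\beta}\ge\exp(j^2-j^{3/2})$. Since $1-2\beta-\beta/r\ge0$, it follows that

$$(nh_j)^{-1}\le n^{-2\beta}\exp\Big\{\Big(1-\frac1{2\beta}\Big)(j^2-j^{3/2})\Big\}. \tag{3.10}$$

On $D_j$, with $h=h_j$, split the error as

$$(K_h*f-f)+(K_h*dF^\circ-K_h*f)+K_h*(d\tilde F-dF^\circ).$$

Only values $y$ with $\big||y|-j\big|\le B+2$ enter these terms.

Since $|f^{(r)}|\le C(1+|b|)^r\phi(b)$, the first term has squared integral over $D_j$ at most
$$Ch_j^{2r}e^{-j^2+Cj}=Cn^{-2\beta}\exp(-j^{3/2}+Cj).$$
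These bounds sum to $O(n^{-2\beta})$.

The second term has mean zero given $R$. On the event $\|R\|\le C_0$, results (2.10), (2.8) and (3.10) bound the conditional mean of its squared integral by

$$\frac C{nh_j}\int_{||y|-j|\le B+2}\frac{\phi^2}g\le Cn^{-2\beta}\exp\Big\{-\Big(\frac1{2\beta}-\frac1{2\theta}\Big)j^2+Cj^{3/2}\Big\}.$$

These bounds sum to $O(n^{-2\beta})$ because $\beta<\theta$. The event has probability at least $1-C_0^{-2}$.

By the Cauchy–Schwarz inequality, the square of the third term is at most

$$\int|K_h\{x-X(p)\}|\,\frac{dp}g\ \times\int|K_h\{x-X(p)\}|\,\epsilon^2\frac{\phi^2}g\,dp.$$

By (2.9), (2.11) and (3.10), the first factor is $\prec1+\rho(j)^2/h_j\prec1+n^{-2\beta}e^{j^2}\prec1$. Integrate the second factor over $x$, use (3.9), and sum over $j\le j_n$. The total is $\prec n^{-2\beta'}$. This proves (3.5). □

## 4. Limits to performance

We next show that neither restriction on $\beta$ in Theorem 3.1 can be removed. Infima below are over all estimators $\check f$, and suprema are over all $(a,\gamma)$ satisfying $(C_2)$.

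**THEOREM 4.1.** *For some $c_0>0$, and for every $\beta>\theta$,*

$$\liminf_{n\to\infty}\ \inf\sup P\Big\{\int(\check f-f)^2>c_0n^{-2r/(2r+1)}\Big\}>0, \tag{4.1}$$

$$\liminf_{n\to\infty}\ \inf\sup P\Big\{\int(\check f-f)^2>n^{-2\beta}\Big\}\ge\tfrac12. \tag{4.2}$$

PROOF. Let $u\not\equiv0$ be a smooth function supported in $(0,1)$ and orthogonal to $1$, $x$ and $x^2$.

Independent data satisfy (1.1). Take $m\sim n^{1/(2r+1)}$, and consider the densities
$$\phi(x)+\varepsilon m^{-r}\sum_{j=0}^{m-1}\sigma_ju(mx-j),\qquad\sigma\in\{0,1\}^m.$$
They have mean 0 and variance 1. The corresponding $b$ is the identity outside $[0,1]$, and its first $r+1$ derivatives are within $O(\varepsilon)$ of those of the identity. So $(C_2)$ holds for small $\varepsilon$. The Kullback–Leibler divergences between the sample distributions are at most $C\varepsilon^2m$. The Varshamov–Gilbert bound and Fano's inequality now give (4.1); see Tsybakov (2009), Chapter 2.

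For (4.2), take $Y_i=(1-\theta)^{1/2}Z_0+\theta^{1/2}Z_i$, with independent standard normal $Z_i$. Choose $\theta<\theta_1<\theta_2<\beta$, and put $x_n=(2\theta_1\log n)^{1/2}$. Compare $f_0=\phi$ with $f_1=\phi+n^{-\theta_2}u(\cdot-x_n)$.

The function $b_1$ corresponding to $f_1$ is the identity outside $[x_n,x_n+1]$. On that interval $1-F_1=(1-\Phi)(1+\epsilon_n)$, where $\epsilon_n$ and its derivatives are $O(n^{\theta_1-\theta_2+o(1)})$. With $\ell=-\log(1-\Phi)$ we have $b_1=\ell^{-1}\{\ell-\log(1+\epsilon_n)\}$. The derivatives of $\ell$ and $\ell^{-1}$ that occur are bounded by powers of $\log n$, so $(C_2)$ holds for large $n$.

With probability tending to 1, $\max Y_i<x_n$, and then the two samples coincide. But $f_0$ and $f_1$ are more than $2n^{-\beta}$ apart in $L^2$. □

Thus the minimax exponent is $2\min\{\theta,r/(2r+1)\}$. When $\theta>r/(2r+1)$ we have the exact rate. When $\theta\le r/(2r+1)$, the upper and lower bounds differ by a factor $n^\varepsilon$, for arbitrary $\varepsilon>0$.

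The bound (4.2) does not depend on admitting nonergodic processes. In its proof $Z_0$ may be replaced by a stationary autoregression with coefficient $1-n^{-3}$.

Nor can the moment conditions simply be dropped. If $\Gamma$ is the covariance matrix of $Y$, the transformations $y$ and $y+t$ give samples with divergence $\frac12t^2\mathbf 1^T\Gamma^{-1}\mathbf 1$. Without the moment conditions, therefore, no estimator has integrated squared error of uniformly smaller order than $(\mathbf 1^T\Gamma^{-1}\mathbf 1)^{-1}$. For long-memory fractional ARIMA processes this is of size $n^{-\alpha}$ [Adenstedt (1974)].

## 5. Proof of Theorem 2.2

It is likely that $\max|R_i|$ and $\max|Y_i|$ are at most $2(\log n)^{1/2}$. In that case both the supremum and the integral of $g$ over $|y|\ge\log n-1$ are at most $n^{-2}$. We use this without further comment.

**PART 1. PROOF OF (2.11)–(2.13).** Condition on $R$, and apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $j/n$-quantiles of $g$. Approximating an arbitrary interval from within and without gives (2.11).

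Put $m(y)=\log\{g(y)+n^{-2}\}$. By (2.9) and Gaussian concentration,
$$P\{|m(y)-Em(y)|>(\log n)^{2/3}\}\le2\exp\{-(\log n)^{1/3}/C\}.$$
Apply this at the integers and use (2.9) again. It is likely that

$$\sup_{|y|\le\log n}|m(y)-Em(y)|\le\tfrac54(\log n)^{2/3}. \tag{5.1}$$

Thus (2.12) will follow once we show that $Em(y)\ge Em(z)-C$ whenever $|y|\le|z|$.

Write $y=\tau z$ with $|\tau|\le1$. The process $R$ has the law of $\tau R+R'$, where $R'$ is an independent copy of $(1-\tau^2)^{1/2}R$. Put $x_i=\tau(z-R_i)$. By concavity of the logarithm,

$$\log\Big\{n^{-2}+\sum w_i\phi_\theta(x_i-R_i')\Big\}\ge\log\Big\{n^{-2}+\sum w_i\phi_\theta(x_i)\Big\}+\sum\pi_i\frac{2x_iR_i'-R_i'^2}{2\theta},$$

where the $\pi_i\ge0$ depend only on $R$ and have sum at most 1. The left side has mean $Em(y)$. The first term on the right is at least $m(z)$, and the second has mean at least $-1/(2\theta)$. This proves (2.12).

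Cover $\{1,\dots,n\}$ by three blocks of length $\lceil n/3\rceil$. Let $g_1,g_2,g_3$ be the versions of $g$ with equal weights on these blocks. They have the same law, and each satisfies (5.1). For the middle block $g_2\le3g$. Hence $g_j\prec G$ on $[-\log n,\log n]$ for each $j$. The conditional mean of $n^{-1}\sum I(|Y_i|\le\log n)/G(Y_i)$ is therefore $\prec1$, and (2.13) follows by Markov's inequality. □

**PART 2. BOUNDS FOR THE FILTER.** Put $\zeta_{tk}=e_{tk}\cdot Y$ and $\lambda_k=\operatorname{var}\zeta_{tk}$. By (2.1), $\sum\lambda_k\le L$. The variances $\lambda_k'$ of $e_{tk}\cdot W$ satisfy
$$\lambda_k'\le\min(\lambda_k,A),\qquad\sum_{k\ge0}\lambda_k'\ge\theta\sum_{l=1}^L\{2\chi(l/L)-1\}^2 .$$
Hence $L^{-1}\sum_{k\ge1}\lambda_k^{1/2}\ge1/C$. Since $|x|-1\le x\tanh x\le x^2$, there is a unique $c>0$ such that $\psi(z)=c\tanh(cz)$ satisfies
$$L^{-1}\sum_{k\ge1}E\{\zeta_{tk}\psi(\zeta_{tk})\}=1,$$
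and $1\le c\le C$. From now on $k\ge1$. Define

$$U=cV(cY)=L^{-1}\sum_{t,k}\psi(\zeta_{tk})e_{tk}.$$

Then $EU_i=0$ and $|U_i|\le Cn^{1/2}$. By (2.1), the Jacobian matrix of $U$ with respect to $Y$ has norm at most $C$. By stationarity, $E(U_iY_i)=1$ for $2L\le i\le n-2L$.

Represent $(R,W)$ as a linear function of a standard normal vector $Z$. Let $D$ denote the gradient in $Z$, and for a vector field $v$ put $\delta(v)=v\cdot Z-\operatorname{div}v$. We use the standard facts [Nualart (2006), Section 1.3]

$$E\delta(v)=0,\qquad\delta(Sv)=S\delta(v)-DS\cdot v,\qquad E\delta(v)^2\le E|v|^2+E\|Dv\|_{\rm HS}^2, \tag{5.2}$$

where $S$ is a scalar function and HS denotes the Hilbert–Schmidt norm.

Let $M_t$ be the nonrandom matrix with columns $(1+\lambda_k)^{-1/2}D\zeta_{tk}$. We claim that

$$\|M_t\|_{\rm op}\prec1. \tag{5.3}$$

Since $\chi$ is smooth, for every $\nu\ge2$ the Fourier transform of $e_{tk}$ at $\omega$ is bounded by $C_\nu L^{1/2}(1+Lx)^{-\nu}$, where $x$ is the distance from $\omega$ to $\pm2\pi k/L$ modulo $2\pi$. The spectral measure has mass 1. So the $(k,k')$ entry of $M_t^TM_t$ is bounded by $\min\{1,C_\nu L(1+l)^{-\nu}\}$, where $l$ is the distance from $k'$ to $\pm k$ modulo $L$. The absolute row sums are therefore $O(L^{1/\nu})$, which proves (5.3).

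The bounded solution of Stein's equation $z\sigma_k(z)-\lambda_k\sigma_k'(z)=\psi(z)$ is

$$\sigma_k(z)=\int_0^1E\psi'\{\tau z+(1-\tau^2)^{1/2}\zeta_{0k}\}\,d\tau.$$

This formula gives $|\sigma_k|+|\sigma_k'|\le C$. Because $\psi$ is bounded, we also have $|\sigma_k|\le C\lambda_k^{-1/2}$ and $|\sigma_k'|\le C\lambda_k^{-1}$ [Chen, Goldstein and Shao (2011), Lemma 2.4]. Thus $(1+\lambda_k)^{1/2}\sigma_k$ and $(1+\lambda_k)\sigma_k'$ are uniformly bounded. Define

$$\xi_i=L^{-1}\sum_{t,k}e_{tk}(i)\sigma_k(\zeta_{tk})D\zeta_{tk},\qquad\Theta_i=\xi_i\cdot DY_i.$$

Then $\delta(\xi_i)=U_i$, and $E\Theta_i=E(U_iY_i)$ by (5.2). For any vector $x$,

$$\sum x_i\xi_i=L^{-1}\sum_tM_t\big\{(e_{tk}\cdot x)(1+\lambda_k)^{1/2}\sigma_k(\zeta_{tk})\big\}_k,$$

$$\sum x_iD\xi_i=L^{-1}\sum_tM_t\operatorname{diag}\big\{(e_{tk}\cdot x)(1+\lambda_k)\sigma_k'(\zeta_{tk})\big\}M_t^T .$$

There are at most $n\prec L$ values of $t$, and $|e_{tk}(i)|\le(2/L)^{1/2}$. So (2.1) and (5.3) give, surely,

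$$\Big|\sum x_i\xi_i\Big|+\Big\|\sum x_iD\xi_i\Big\|_{\rm HS}\prec|x|,\qquad|D\Theta_i|\le\|D\xi_i\|_{\rm op}\prec n^{-1/2}. \tag{5.4}$$

In the same way, $\sum(1+\lambda_k)\le2L$ gives $|DU_i|\prec1$ surely. By Gaussian concentration,

$$U_i\prec1\quad(1\le i\le n),\qquad\Theta_i-1\prec n^{-1/2}\quad(2L\le i\le n-2L), \tag{5.5}$$

with exceptional probabilities smaller than any power of $n$. In Part 3 these exceptional events multiply quantities that are bounded by a power of $n$, so they may be ignored in expectations. The indices within $2L$ of either end may likewise be ignored when bounding $\Theta_i-1$, because their weights are smaller than any power of $n$. □

**PART 3. STEIN'S IDENTITY ALONG THE SAMPLE PATH.** We prove that

$$\int_{|y|\le\log n}\frac{[q_U\{H(y)\}-g(y)]^2}{G(y)}\,dy\prec n^{-1}. \tag{5.6}$$

By symmetry it suffices to treat $y\ge0$. There
$$q_U\{H(y)\}=S(y)-\bar U\,H(y,\infty),\qquad S(y)=\sum w_iU_iI(Y_i>y).$$
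Since $\bar U=\delta(\sum w_i\xi_i)$, results (5.2) and (5.4) give $E\bar U^2\prec n^{-1}$. By (2.11), $H(y,\infty)^2\prec G(y)$. So the term in $\bar U$ contributes $\prec n^{-1}$ to (5.6). It remains to show that, uniformly in $0\le y\le\log n$,

$$E\big[\{S(y)-g(y)\}^2/G(y)\big]\prec n^{-1}. \tag{5.7}$$

By (2.9), surely $g(z)\prec G(y)$ for $z\ge y-1$. Since also $Eg=\phi$ and $G\ge n^{-2}$,

$$E\Big\{G(y)^{-1}\int_{y-1}^\infty g\Big\}\prec1. \tag{5.8}$$

*Conditional variance.* Let $u$ increase smoothly from 0 to 1 on $[y,y+n^{-5}]$, with $u'\le2n^5$. Put $S_u=\sum w_iU_iu(Y_i)$. Then $E\{S_u-S(y)\}^2\le Cn^{-4}$.

Let $P_\tau$ be the operator that replaces $W$ by $\tau W+(1-\tau^2)^{1/2}W'$ and averages over the independent copy $W'$. The Ornstein–Uhlenbeck representation of variance, used as in Cordero-Erausquin and Ledoux (2012), gives

$$\operatorname{var}(S_u\mid R)\le2A\int_0^1\sum_jE\{(P_\tau\partial_jS_u)^2\mid R\}\,d\tau,$$

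where $\partial_jS_u=\sum_iw_iu(Y_i)\partial_jU_i+w_jU_ju'(Y_j)$. The first of these two terms is handled by Jensen's inequality and the bound on the Jacobian matrix. For the second, $\int u'=1$ implies $P_\tau u'(Y_j)\le C(1-\tau^2)^{-1/2}$, and so
$$[P_\tau\{U_ju'(Y_j)\}]^2\le C(1-\tau^2)^{-1/2}P_\tau\{U_j^2u'(Y_j)\}.$$
Hence

$$\operatorname{var}(S_u\mid R)\le Cn^{-1}\sum w_jE\{u(Y_j)^2+U_j^2u'(Y_j)\mid R\}.$$

By (5.5) and (5.8), $E[\operatorname{var}\{S(y)\mid R\}/G(y)]\prec n^{-1}$.

*Conditional mean.* Put $\Delta(z)=E\{S(z)\mid R\}-g(z)$. Then

$$\Delta'(z)=-\sum w_i\phi_\theta(z-R_i)E(U_i\mid R,Y_i=z)-g'(z).$$

Given $R$ and $Y_i=z$, the vector $Y$ is distributed as $Y'+zv$. Here the law of $Y'$ is free of $z$, and $v=\operatorname{cov}(W,W_i)/\theta$ satisfies $|v|\le A/\theta$. Every derivative of $\psi$ is bounded, and $|e_{tk}|\le1$. It follows that $|\Delta^{(\nu)}|\le C_\nu n^{1/2}$ for all $\nu\ge1$.

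Fix $\varepsilon>0$ and put $\ell=n^{-\varepsilon}$. Let $\mathcal K$ be a smooth kernel on $[-1,1]$ of order at least $3/\varepsilon$, and redefine $u(z)=\int_{-\infty}^{(z-y)/\ell}\mathcal K$. By Taylor expansion,

$$\Delta(y)=\int u'(z)\Delta(z)\,dz+O(n^{-2})=E\Big[\sum w_i\{U_iu(Y_i)-u'(Y_i)\}\Bigm|R\Big]+O(n^{-2}). \tag{5.9}$$

With $v=\sum w_iu(Y_i)\xi_i$, the sum in (5.9) equals

$$\delta(v)+\sum w_i(\Theta_i-1)u'(Y_i). \tag{5.10}$$

Now $Dv=\sum w_iu(Y_i)D\xi_i+\sum w_iu'(Y_i)\xi_i(DY_i)^T$, and $|DY_i|=1$. By (5.4), the matrix with columns $\xi_i$ has operator norm $\prec1$. So, surely,

$$|v|^2+\|Dv\|_{\rm HS}^2\prec n^{-1}\int(u^2+u'^2)\,dH.$$

By (2.9), the variable $\Omega=G(y)^{-1/2}$ satisfies $|D\Omega|\le C(\log n)^{1/2}\Omega$. Write $\Omega\delta(v)=\delta(\Omega v)+D\Omega\cdot v$, and apply (5.2) and (5.8). This gives

$$E\{\delta(v)^2/G(y)\}\prec n^{-1}E\Big\{G(y)^{-1}\int(u^2+u'^2)g\Big\}\prec n^{-1+2\varepsilon}.$$

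By (5.5) and the Cauchy–Schwarz inequality, the second term in (5.10) obeys the same bound. Since $\varepsilon$ is arbitrary, $E\{\Delta(y)^2/G(y)\}\prec n^{-1}$. This proves (5.7), and hence (5.6). □

**PART 4. THE GAUSSIAN SAMPLE NEARLY SOLVES (2.5).** Below, $g$ and $G$ are evaluated at $Y(p)$ when the variable is $p$. It is likely that $G(0)\ge1/(3\log n)$, so that $\mathcal Y$ is a symmetric interval about 0. On $\mathcal Y$ we have $G\prec g$ by (2.12). Moreover it is likely that

$$cp_*/\Lambda\le g\quad\text{and}\quad G\prec p_*\qquad(p\in\mathcal P). \tag{5.11}$$

Indeed, with $y=Y(p)$, result (2.11) gives $p_*\le H\{z:|z|\ge|y|\}\le CG(y)\log n$. The first inequality then follows from (2.12) and the definition of $\Lambda$. For the second, $p_*\ge\min\{H[y-1,y),H(y,y+1]\}$, and (2.9), (2.11) and (2.12) apply. The same argument at $y=0$ shows that $p_0=H(0)$ satisfies $1\prec\min(p_0,1-p_0)$.

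Cover $\mathcal Y$ by consecutive intervals $J$ of lengths $|J|=(nG_J)^{-1/2}\le n^{-\eta/2}$, where $G_J$ is the value of $G$ at the left endpoint. By (2.9) and (2.11), $G$ is within a constant factor of $G_J$ on $J$, and
$$H(J)\prec G_J|J|=(G_J/n)^{1/2}.$$
If $Y(p)$ and $z$ both lie in $J$, then (5.5) and (2.9) give

$$|q_U(p)-q_U\{H(z)\}|+|g\{Y(p)\}-g(z)|\prec(G_J/n)^{1/2}.$$

Averaging over $z\in J$,

$$\int_{Y(p)\in J}\frac{(q_U-g)^2}{G^2}\,dp\prec\int_J\Big(\frac{[q_U\{H(z)\}-g(z)]^2}{G(z)}+\frac1n\Big)dz.$$

By (5.6), the sum of these bounds over $J$ is $\prec n^{-1}$.

Put $Q^*=c^{-1}Q_{V(cY)}$, so that $Q^{*\prime}=1/\max(q_U,cp_*/\Lambda)$. By (5.11), $gQ^{*\prime}-1\prec|q_U-g|/G$ on $\mathcal P$. Therefore

$$\int_{\mathcal P}(gQ^{*\prime}-1)^2dp\prec n^{-1}. \tag{5.12}$$

We next show that (5.12) implies

$$Q^*(p)-Q^*(p_0)-Y(p)\prec(nG)^{-1/2},\qquad p\in\mathcal P. \tag{5.13}$$

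Suppose $y=Y(p)>0$; the other case is symmetric. Since $G$ is nonincreasing in $|y|$, (2.13) gives $\int_{p_0}^pg^{-2}\prec G(y)^{-1}$. By the Cauchy–Schwarz inequality,
$$\int_{p_0}^p(Q^{*\prime}-1/g)\prec\{nG(y)\}^{-1/2}.$$
Next, $\int_{p_0}^pg^{-1}$ differs from $\int_{(0,y]}dH/g$ by at most $2/\{ng(y)\}$. For $z\in[0,y]$, put $E(z)=H(z,\infty)-\int_z^\infty g$. By (2.11), $E(z)\prec\{G(z)/n\}^{1/2}$, and by (2.9), $(1/g)'\prec1/G$. Integrating by parts,

$$\int_{(0,y]}\frac{dH}g-y=\frac{E(0)}{g(0)}-\frac{E(y)}{g(y)}+\int_0^yE(z)\,(1/g)'(z)\,dz\prec\{nG(y)\}^{-1/2}.$$

This proves (5.13).

By (2.13), the squared integral over $\mathcal P$ of the left side of (5.13) is $\prec n^{-1}$. By (2.11), the complement of $\mathcal P$ has measure $\prec n^{-1+\eta}$, and by (2.4) it contributes $\prec n^{-1+\eta}$. Put $y^*=c(Y-\bar Y)$, so that $V(y^*)=V(cY)$. Centring and averaging over the intervals $I_i$ are orthogonal projections in $L^2(0,1)$. Hence

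$$e=y^*-TV(y^*)\quad\text{satisfies}\quad\|e\|^2\prec n^{-1+\eta}. \tag{5.14}$$

□

**PART 5. PROOF OF (2.14) AND (2.15).** It remains to show that (2.5) is stable. This step is deterministic.

For vectors $u$ and $v$, put $\mathcal E(u,v)=\int_0^1p_*^2(Q_u'-Q_v')^2dp$. Hardy's inequality, applied on each side of $\frac12$, gives $\|Tu-Tv\|^2\le4\mathcal E(u,v)$. The function $q\mapsto1/\max(q,p_*/\Lambda)$ is nonincreasing, with Lipschitz constant $(\Lambda/p_*)^2$. Integrate by parts, noting that the boundary terms vanish by (2.4). We obtain

$$\langle u-v,Tu-Tv\rangle=\int_0^1(q_u-q_v)(Q_u'-Q_v')\,dp\le-\Lambda^{-2}\mathcal E(u,v). \tag{5.15}$$

By (2.1) and (2.2), $V(y+x)-V(y)=L^{-1}\sum_tJ_tx$. Here each $J_t$ is symmetric, has eigenvalues in $[0,1]$, and acts only on the coordinates $t+1,\dots,t+2L$. On those coordinates the weights are constant up to a factor $1+O(L/N)$, and each coordinate belongs to at most $2L$ such blocks. Consequently

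$$\|V(y+x)-V(y)\|\le C\|x\|,\qquad\langle V(y+x)-V(y),x\rangle\ge-C(L/N)\|x\|^2. \tag{5.16}$$

Take $x=\hat Y-y^*$, so that $TV(\hat Y)-TV(y^*)=x+e$, and put $\mathcal E=\mathcal E\{V(\hat Y),V(y^*)\}$. By (5.15) and (5.16),

$$\|x+e\|^2\le4\mathcal E\le C\Lambda^2(L/N)\|x\|^2+C\Lambda^2\|x\|\,\|e\|.$$

Since $\Lambda^2L/N\to0$, we deduce that $\|x\|\le C\Lambda^2\|e\|$ and $\mathcal E\le C\Lambda^4\|e\|^2$. The same argument, with $y^*$ replaced by a second solution and $e=0$, shows that (2.5) has only one solution.

Take $d=\hat Q(p_0)$, which is $\prec1$ by (2.4). By (5.14),
$$\int_0^1p_*^2(Q_1'-Q^{*\prime})^2dp\prec n^{-1+\eta}.$$
Combining this with (5.11) and (5.12),

$$\int_{\mathcal P}(gQ_1'-1)^2dp\prec n^{-1+\eta}.$$

The set $\mathcal P$ grows as $\eta$ decreases, and $Q_1$ does not depend on $\eta$. So the factor $n^\eta$ may be removed, which gives (2.14). Finally, $Q_1(p_0)=0$, and the argument that led from (5.12) to (5.13) leads from (2.14) to (2.15). □
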